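\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Corrected Sketched SVD: The Largest Cluster of Singular Values Determines the Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sketching model of Gilbert, Park and Wakin, in which each of $n$ sensors holds one column of a rank-$k$ matrix $X$ and reports $m$ linear measurements of it. About $k/\eps^2$ measurements per sensor give all singular values to relative error $\eps$, and this is optimal in the worst case. In their analysis, nearly equal singular values harm only the singular vectors. We show that they also govern the cost of the singular values.

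Let $\kappa$ be the largest number of singular values of $X$ in an interval $[t,(1+\eps)t]$. From a Gaussian sketch with
\[
m=k+O\left(\eps^{-2}\left(\kappa+\log\frac{\min\{k,1/\eps\}}{\delta}\right)\right)
\]
rows, an explicit correction of the sketched singular values recovers every singular value of $X$ to relative error $\eps$ with probability $1-\delta$. No spectral gap is assumed. The oversampling $m-k$ is optimal up to a constant factor for every $k$ and $\kappa$, and the order of $m$ is optimal in a small neighborhood of every spectrum. Both lower bounds allow each sensor its own sketching matrix. Without the correction, a Gaussian sketch needs $\Omega(k/\eps)$ rows on every matrix of rank $k\ge 1/\eps$. We also apply the result to the leading singular values of matrices of arbitrary rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ sensors each record a signal of length $N$, and let these signals be the columns of a matrix $X$ of rank $k$, with singular value decomposition (SVD)
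\[
X=U\Sigma V^T,\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_k).
\]
Gilbert, Park and Wakin~\cite{GPW} observed that $\Sigma$ and $V$ can be estimated without collecting $X$. Every sensor applies the same random $m\times N$ matrix $\Phi$ to its column, and a central node computes the SVD of $Y=\Phi X$. If $\Phi$ is a Johnson--Lindenstrauss matrix with roughly $k/\eps^2$ rows, the resulting estimates satisfy
\begin{equation}\label{eq:goal}
(1-\eps)^{1/2}\le \widehat\sigma_j/\sigma_j\le(1+\eps)^{1/2}
\end{equation}
for all $j\le k$. They also bound the error in the right singular vectors. That bound degrades when singular values are close, while their bound for the singular values does not depend on the spectrum at all.

The order $k/\eps^2$ cannot be improved when all $k$ singular values are nearly equal~\cite{LiW}. But that is a case in which the singular vector bound of~\cite{GPW} says nothing. This suggests a question: \emph{which matrices really need $k/\eps^2$ measurements per sensor for~\eqref{eq:goal}, and how many do the others need?}

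The answer depends on one statistic of the spectrum besides the rank, namely the size $\kappa$ of its largest cluster of relative width $\eps$. The rank costs $k$ measurements, with coefficient one. The accuracy costs a further $\kappa/\eps^2$, up to constants and an additive logarithmic term that we also determine. For example, if the singular vector bound of~\cite{GPW} is nontrivial for every $j$, then $\sigma_j^2>(1+\eps)\sigma_{j+1}^2$ for every $j$, and so $\kappa\le2$. For all such matrices, $k+O(\eps^{-2}\log(1/\eps))$ measurements give~\eqref{eq:goal} with constant probability. The number of extra measurements does not grow with the rank.

The sensors in our scheme use an ordinary Gaussian sketch, so the scheme is linear, non-adaptive and compatible with turnstile updates. Only the central node changes. With so few rows the singular values of $Y$ are badly biased, by a factor that is unbounded as $k$ grows. We remove the bias with a smoothed form of a classical correction from multivariate statistics. The main work is to prove that this succeeds for each individual singular value, for an arbitrary spectrum, and with $m-k$ much smaller than $k$. Our upper bound is specific to Gaussian $\Phi$, and we make no new claim about singular vectors.

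Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} gives the algorithm, the matching bounds and their proofs. Section~\ref{sec:app} treats matrices that are not of low rank.

\section{Problem Setup}\label{sec:setup}

Let $X\in\real^{N\times n}$ have truncated SVD $U\Sigma V^T$ with $\sigma_1\ge\dots\ge\sigma_k>0$. Write $\lambda_i=\sigma_i^2$, $\Lambda=\Sigma^2$ and $\lambda_{k+1}=0$. Throughout, $\eps,\delta\in(0,1)$, and $c,C$ are positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm.

\begin{definition}
The \emph{cluster size} of the spectrum, and its \emph{crowding} at index $j$, are
\[
\kappa_\eps=\max_{t>0}\#\{i: t\le\sigma_i\le(1+\eps)t\},\qquad
D_j(\eps)=\sum_{i=1}^k\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2+\eps^2\lambda_i\lambda_j}.
\]
\end{definition}

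With $u_i=\log(\lambda_i/\lambda_j)$, the $i$th term of $D_j(\eps)$ is $1/(4\sinh^2(u_i/2)+\eps^2)\le 1/(u_i^2+\eps^2)$. An interval of length $\eps$ contains at most $\kappa_\eps$ of the $u_i$, so
\begin{equation}\label{eq:Dkappa}
\eps^{-2}\le D_j(\eps)\le 2\kappa_\eps\eps^{-2}\sum_{l\ge0}\frac1{l^2+1}\le5\kappa_\eps\eps^{-2}.
\end{equation}

In the upper bound, $\Phi$ has independent $\mathcal N(0,1/m)$ entries and $Y=\Phi X$. Let $\sigma_1'\ge\dots\ge\sigma_m'$ be the singular values of $Y$, padded with zeros, and put $\mu_l=m\sigma_l'^2$. The matrix $G=\sqrt m\,\Phi U$ is $m\times k$ standard Gaussian, and the $\mu_l$ are the eigenvalues of $G\Lambda G^T$. Define
\[
\tau(z)=\sum_{l=1}^m\frac{z}{z-\mu_l}.
\]

The lower bounds hold in a wider model.

\begin{definition}
A \emph{scheme with $m$ measurements} consists of matrices $\Phi_1,\dots,\Phi_n\in\real^{m\times N}$ and a decoder, all of which may depend on a shared random seed. The decoder receives $\Phi_ix_i$ for each column $x_i$ of $X$ and outputs $\widehat\sigma_1,\dots,\widehat\sigma_k$. The scheme is \emph{$(\eps,\delta)$-accurate} on a class of rank-$k$ matrices if, for each $X$ in the class, with probability at least $1-\delta$ the bound~\eqref{eq:goal} holds for all $j\le k$.
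\end{definition}

For $\lambda,\lambda'\in(0,\infty)^k$ let $\dist(\lambda,\lambda')=\max_j|\log(\lambda_j/\lambda_j')|$. We apply this to positive definite matrices through their ordered eigenvalues. Let $\mathcal B_\eps(\lambda)$ be the class of rank-$k$ matrices whose ordered squared singular values are within distance $20\eps$ of $\lambda$. A lower bound for a given spectrum has to allow some such neighborhood, since otherwise the decoder could simply output that spectrum.

\section{Related Work}\label{sec:related}

For Gaussian $\Phi$, the matrix $Y^TY$ is the sample covariance of $m$ independent draws from $\mathcal N(0,X^TX)$. Our results therefore also concern the number of samples needed to estimate covariance eigenvalues, and we discuss both literatures.

\subsection{Absolute Bounds}

Andoni and Nguyen~\cite{AN} estimate heavy eigenvalues from sketches. Swartworth and Woodruff~\cite{SW} obtain all eigenvalues of a symmetric matrix $A$ to additive error $\eps\|A\|_F$ from a sketch of optimal size. They too correct a bias, by subtracting the same trace term from every eigenvalue. Kong and Valiant~\cite{KV} estimate a bounded covariance spectrum in normalized $\ell_1$ distance. These guarantees do not give relative accuracy for small singular values.

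\subsection{Relative Bounds}

For Gaussian $\Phi$, the argument of~\cite{GPW} and the bounds of~\cite{DS} give~\eqref{eq:goal} with $m=O(\eps^{-2}(k+\log(1/\delta)))$. Barzilai and Shamir~\cite{BaSh} develop this approach for general distributions. Gittens and Tropp~\cite{GT} and Meier and Nakatsukasa~\cite{MN} exploit spectral decay for the leading values. Ostrovskii and Rudi~\cite{OR} replace the rank, at index $j$, by $\sum_i\lambda_i/(\lambda_i+\lambda_j)\ge j/2$, which still multiplies $\eps^{-2}$. Jirak and Wahl~\cite[Corollary~1]{JW} use the local spacing of the spectrum to obtain relative error $O(\sqrt{\log m/m})$, under a condition that forces $m\ge cj^2$.

For Gaussian data these bounds describe the sample eigenvalues without bias correction. Proposition~\ref{prop:plain} shows that no analysis of that estimator can get below order $k/\eps$ rows.

\subsection{Relation to Bias Correction in Statistics}

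The correction we use has a long history. Lawley~\cite{Law} computed the leading bias $m^{-1}\lambda_j\sum_{i\ne j}\lambda_i/(\lambda_j-\lambda_i)$ of a simple sample eigenvalue. Stein's covariance estimator~\cite{Stein} contains a sum of the same kind, and Ledoit and Wolf~\cite{LW22} smooth that sum with a kernel similar to ours. Bai and Ding~\cite{BD} estimate separated spikes by evaluating a Stieltjes transform at the sample eigenvalue; Algorithm~\ref{alg} is a smoothed version of their formula. Mestre~\cite{Mes} treats separated clusters of known multiplicity, and El Karoui~\cite{EK} and Ledoit and Wolf~\cite{LW15} estimate the spectrum in an averaged sense. These results are asymptotic. What we add is a finite-sample guarantee for every index without separation, together with the optimal sample size.

Lemma~\ref{lem:gap} below is a dimension-free form of the exact separation theorem of Bai and Silverstein~\cite{BS}, and like their proof it uses a deformation. Combining Gaussian integration by parts with a variance bound is a standard method~\cite{PS}. To obtain errors in terms of $m-j$, we treat the leading columns through the log-concavity of the Wishart density, using~\cite{BL} and an argument of Maurey~\cite{Mau}.

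\subsection{Lower Bounds for Sketches}

Nelson and Nguyen~\cite{NN} show that oblivious subspace embeddings need $\Omega(k/\eps^2)$ rows, so our sketch is in general far from being one. Li and Woodruff~\cite{LiW} show that estimating the operator norm of a matrix with $k$ columns takes $\Omega(k^2/\eps^2)$ linear measurements in total. Their hard instances have nearly flat spectra. We use the same second moment method with a random spike (see also~\cite{OMH}), around an arbitrary spectrum.

\section{Main Result}\label{sec:main}

\subsection{Proposed Algorithm and Estimation Bounds}

\begin{algorithm}[h]
\caption{Corrected sketched SVD.}\label{alg}
\KwIn{Gaussian sketch $Y=\Phi X$ with $m$ rows, accuracy $\eps$}
\KwOut{Estimates $\widehat\sigma_j$ of the singular values of $X$}
$(\mu_1,\dots,\mu_m)\leftarrow m\cdot(\text{squared singular values of $Y$, padded with zeros})$\\
$\widehat\sigma_j\leftarrow\left(\mu_j/|\tau(e^{\ii\eps}\mu_j)|\right)^{1/2}$ for each $j$ with $\mu_j>0$
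\end{algorithm}

The denominator is nonzero because $\tau(e^{\ii\eps}\mu_j)$ has negative imaginary part. The correction takes $O(\min\{m,n\}^2)$ operations, which is dominated by the SVD, and it does not use $k$ or $\kappa_\eps$.

To see what it does, suppose that the $\sigma_i$ are very far apart. Then $\mu_j/\lambda_j$ is nearly the squared distance from the $j$th column of $G$ to the span of the earlier columns, which is about $m-j$. The terms of $\tau(e^{\ii\eps}\mu_j)$ are nearly $1$ for $l>j$ and nearly $0$ for $l<j$, so it too is about $m-j$. In general, $\tau$ also accounts for the repulsion between nearby singular values.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_1,C_1,C_2>0$ such that, for every matrix $X$ of rank $k$, the output of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item (One singular value) If $j\le k$ and $m\ge j+C_1D_j(\eps)$, then~\eqref{eq:goal} holds at index $j$ with probability at least $1-2e^{-c_1\eps^2(m-j)}$.
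\item (All singular values) If
\[
m\ge k+C_2\,\eps^{-2}\left(\kappa_\eps+\log\frac{\min\{k,1/\eps\}}{\delta}\right),
\]
then with probability at least $1-\delta$, \eqref{eq:goal} holds for all $j\le k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $\eps_0,c_2,C_3>0$ such that the following hold whenever $\eps\le\eps_0$, $\delta\le1/100$, $n\ge k$ and $N\ge C_3\eps^{-2}(k+\log(1/\delta))$.
\begin{enumerate}
\item (Every spectrum) Let $\lambda_1\ge\dots\ge\lambda_k>0$ have cluster size $\kappa_\eps$. A scheme that is $(\eps,\delta)$-accurate on $\mathcal B_\eps(\lambda)$ has
\[
m\ge c_2\left(k+\eps^{-2}\left(\kappa_\eps+\log(k/\delta)\right)\right).
\]
\item (Oversampling) Let $\kappa\in\{1,\dots,k\}$. A scheme that is $(\eps,\delta)$-accurate on all rank-$k$ matrices with $\kappa_\eps\le\kappa$ has
\[
m\ge k+c_2\,\eps^{-2}\left(\kappa+\log\frac{\min\{k,1/\eps\}}{\delta}\right).
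\]
\end{enumerate}
\end{theorem}

The proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}. The second statements of the two theorems match. Every matrix in $\mathcal B_\eps(\lambda)$ has cluster size at most a constant times that of $\lambda$, so we also obtain the cost of each individual spectrum.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lower}, the least number of measurements of an $(\eps,\delta)$-accurate scheme on $\mathcal B_\eps(\lambda)$ is $\Theta(k+\eps^{-2}(\kappa_\eps+\log(k/\delta)))$, for every $\lambda$. Algorithm~\ref{alg} attains this order.
\end{corollary}

The correction is necessary for these bounds, however well separated the spectrum is.

\begin{proposition}\label{prop:plain}
Let $\Phi$ be Gaussian, $\eps\le1/2$ and $m\le(k-1)/(8\eps)$. For every $X$ of rank $k$, the uncorrected values $\sigma_1',\dots,\sigma_k'$ all satisfy~\eqref{eq:goal} with probability at most $e^{-2\eps k}$.
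\end{proposition}

\begin{proof}
If $m<k$ then $\sigma_k'=0$. Otherwise $\prod_{j\le k}(\sigma_j'/\sigma_j)^2=\det(G^TG/m)$, which has mean $\prod_{i<k}(1-i/m)\le e^{-k(k-1)/(2m)}\le e^{-4\eps k}$. Under~\eqref{eq:goal} the product is at least $e^{-2\eps k}$. Apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first locate the sketched spectrum near a gap of the true spectrum. We then trap a general spectrum between two spectra that have gaps next to $\lambda_j$. This gives the result with probability $1/2$, and a concentration lemma raises the probability.

Put $H=G\Sigma$, $S=H^TH$, $R=(z-S)^{-1}$ and $y=(\sqrt{\mu_1},\dots,\sqrt{\mu_m})$. Then $\tau(z)=m+\tr SR=m-k+\tr zR$. For $z=|z|e^{\ii\theta}$ and $x\ge0$ define
\[
K(z,x)=\frac{|z|x}{|z-x|^2}=\frac1{4\sinh^2\left(\frac12\log(x/|z|)\right)+4\sin^2(\theta/2)},
\qquad Q(z)=\sum_{l=1}^mK(z,\mu_l).
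\]
For $0<\theta\le1$, direct calculation gives
\begin{gather}
|z-x|\ge\tfrac{\theta}{2}\max\{|z|,x\},\label{eq:dist}\\
\operatorname{Im}\frac z{z-x}=-K(z,x)\sin\theta,\qquad
\frac{|z|^2}{|z-x|^2}=\operatorname{Re}\frac z{z-x}+K(z,x)\cos\theta.\label{eq:reim}
\end{gather}

\subsubsection{Two concentration lemmas}

In this subsection, fix $0\le a\le k$ with $p=m-a\ge2$, and fix $t\ge\lambda_{a+1}$. Split $H=[H_1,\,G_2\Sigma_2]$ after column $a$; either block may be empty. The matrix $W=H_1^TH_1$ has a Wishart density proportional to $e^{-\mathcal V}$ on the positive definite cone, where
\[
\mathcal V(W)=-\tfrac{p-1}2\log\det W+\tfrac12\tr\left(\diag(\lambda_1,\dots,\lambda_a)^{-1}W\right).
\]
We use two classical inequalities~\cite{BL,BoL}.
\begin{itemize}
\item (Pr\'ekopa--Leindler) If $f,f_0,f_1\ge0$ are measurable and $f(\frac{x+x'}2)^2\ge f_0(x)f_1(x')$ for all $x,x'$, then $(\int f)^2\ge\int f_0\int f_1$.
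\item (Brascamp--Lieb) For a probability density $e^{-\mathcal U}$ on an open convex set with $\nabla^2\mathcal U\succ0$, every bounded smooth $f$ satisfies $\Var f\le\E\langle(\nabla^2\mathcal U)^{-1}\nabla f,\nabla f\rangle$.
\end{itemize}

\begin{lemma}\label{lem:enlarge}
Let $\mathcal A\subset[0,\infty)^m$ be closed with $\Pr[y\in\mathcal A]\ge1/2$, and let $0<r\le1$. With probability at least $1-2e^{-pr^2/5}$ there exist $\alpha\in\mathcal A$ and $\beta\in\real^m$ such that
\[
e^{-r}\alpha_l\le\beta_l\le e^r\alpha_l\ \text{ for all $l$},\qquad \|y-\beta\|\le r\sqrt{pt}.
\]
\end{lemma}

\begin{proof}
Write $H_1=O\Delta(W)O'^T$ with $O,O'$ orthogonal, where the $m\times a$ diagonal matrix $\Delta(W)$ holds the ordered square roots of the eigenvalues of $W$. Then $Z=O^TG_2$ is standard Gaussian and independent of $W$, and $y$ is the vector $y(W,Z)$ of singular values of $[\Delta(W),\,Z\Sigma_2]$.

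Call $(W,Z)$ and $(W',Z')$ \emph{close} if $e^{-2r}W'\preceq W\preceq e^{2r}W'$ and $\|Z-Z'\|_F\le r\sqrt p$. Let $\mathcal U=\mathcal V(W)+\|Z\|_F^2/2$, and let $\omega_i$ be the eigenvalues of $W^{-1}W'$. The average of $\mathcal U$ at the two points exceeds its value at their midpoint by
\[
\frac{p-1}2\sum_i\log\cosh\left(\tfrac12\log\omega_i\right)+\frac18\|Z-Z'\|_F^2.
\]
Since $\log\cosh r\ge0.4r^2$, this is at least $pr^2/10$ if the points are not close. Let $\mathcal E_0=\{y\in\mathcal A\}$, and let $\mathcal E_1$ be the set of points close to no point of $\mathcal E_0$. Pr\'ekopa--Leindler, with $f_i=1_{\mathcal E_i}e^{-\mathcal U}$ and $f=e^{-pr^2/10}e^{-\mathcal U}$, gives $\Pr[\mathcal E_0]\Pr[\mathcal E_1]\le e^{-pr^2/5}$.

If $(W,Z)$ is close to $(W',Z')\in\mathcal E_0$, take $\alpha=y(W',Z')$ and $\beta=y(W,Z')$. Replacing $W'$ by $W$ multiplies the matrix on the right by a diagonal matrix with entries in $[e^{-r},e^r]$, which gives the first bound. Singular values are $1$-Lipschitz from the Frobenius norm to the Euclidean norm (Mirsky's inequality), so $\|y-\beta\|\le\|(Z-Z')\Sigma_2\|_F\le r\sqrt{pt}$.
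\end{proof}

For complex $f$ we write $\Var f=\E|f-\E f|^2$. Let $\Pi$ be the projection onto the first $a$ coordinates of $\real^k$.

\begin{lemma}\label{lem:var}
Let $\theta=\arg z\in(0,1]$, $q=\E Q(z)$ and $J=\E\|\Pi zR\|_F^2$. For every complex diagonal matrix $B$,
\[
\Var\tr(BzR)\le\frac{C\|B\|^2}{\theta^2}\left(\frac Jp+\frac{qt}{|z|}\right).
\]
\end{lemma}

\begin{proof}
Let $f=\tr(BzR)$, so that $df=z\tr(RBR\,dS)$. By~\eqref{eq:dist}, $\|zR\|$ and $\|RS\|$ are at most $2/\theta$. We bound the two terms of $\Var f=\E\Var(f\mid H_1)+\Var\E[f\mid H_1]$, treating real and imaginary parts separately.

If only $G_2$ varies, then $df=2z\tr(RBRH^TdH)$ and $\|dH\|_F\le\sqrt t\,\|dG_2\|_F$. Since $\|RH^T\|_F^2=Q(z)/|z|$,
\[
|df|\le4\theta^{-1}\|B\|\sqrt{Q(z)t/|z|}\;\|dG_2\|_F.
\]
The Gaussian case of Brascamp--Lieb gives $\E\Var(f\mid H_1)\le C\|B\|^2\theta^{-2}qt/|z|$.

By rotation invariance of $G_2$, the conditional mean $\E[f\mid H_1]$ is a bounded smooth function $\bar f(W)$. The Hessian of $\mathcal V$ in a symmetric direction $E$ is $\frac{p-1}2\|E\|_W^2$, where $\|E\|_W=\|W^{-1/2}EW^{-1/2}\|_F$. Let $M$ be the symmetric solution of $MW+WM=E$. In an eigenbasis of $W$, with eigenvalues $w_i$, we have $M_{il}=E_{il}/(w_i+w_l)$. Hence $\|M\|_F\le\|E\|_W/2$.

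Moving $H_1$ in the direction $H_1M$ moves $W$ in the direction $E$. Extending $M$ by zeros to a $k\times k$ matrix, we have $dS=MS+SM$ and $M=M\Pi$. Therefore
\[
|df|=2\,|\tr(\Pi zR\cdot B\cdot RS\cdot M)|\le2\theta^{-1}\|B\|\,\|\Pi zR\|_F\,\|E\|_W.
\]
Averaging over $G_2$ bounds the derivative of $\bar f$. Brascamp--Lieb then gives $\Var\bar f\le C\|B\|^2\theta^{-2}J/p$.
\end{proof}

\subsubsection{The sketched spectrum near a gap}

Define $g(w)=m+\sum_{i=1}^k\lambda_i/(w-\lambda_i)$, and set $\mu_0=\infty$.

\begin{lemma}\label{lem:gap}
There is an absolute constant $C_0$ with the following property. Let $t>0$ differ from every $\lambda_i$, let $a=\#\{i:\lambda_i>t\}$, and let $p=m-a$. Suppose that
\[
D\ge\max\Big\{1,\sum_iK(t,\lambda_i)\Big\}\qquad\text{and}\qquad p\ge C_0D.
\]
Put $s=tg(t)$. Then $|g(t)-p|\le D$, and with probability at least $3/4$,
\[
\mu_a>s>\mu_{a+1}\qquad\text{and}\qquad|\tau(se^{\ii\varphi})-g(t)|\le C\varphi D\ \text{ for all }\varphi\in[D^{-1/2},1].
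\]
\end{lemma}

\begin{proof}
Write $g=g(t)$. We have
\begin{equation}\label{eq:minmax}
\frac{\min\{t,\lambda_i\}}{|t-\lambda_i|}\le K(t,\lambda_i),\qquad
\frac{\max\{t,\lambda_i\}}{|t-\lambda_i|}\le1+\sqrt{K(t,\lambda_i)}\le2\sqrt D.
\end{equation}
Since $g=p-\sum_{i\le a}t/(\lambda_i-t)+\sum_{i>a}\lambda_i/(t-\lambda_i)$, it follows that $|g-p|\le D$. Put $\theta=p^{-1/2}$, $z=se^{\ii\theta}$, $\tau=\tau(z)$ and $\bar\tau=\E\tau$. Let $q,J$ be as in Lemma~\ref{lem:var}.

\emph{Step 1: a self-improving bound.} We claim that
\begin{equation}\label{eq:boot}
|\bar\tau-g|\le\theta g\quad\Longrightarrow\quad|\bar\tau-g|\le9\theta D,\quad q\le18D,\quad J\le41D.
\end{equation}
Assume the left side and put $w=z/\bar\tau$. For $C_0\ge256$ we have $|\bar\tau|\ge p/2$ and $|w-t|\le4\theta t$. By~\eqref{eq:minmax}, $|w-\lambda_i|\ge|t-\lambda_i|/2$ for all $i$. Hence, with $b_i=\lambda_i/(\bar\tau(w-\lambda_i))$,
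\begin{equation}\label{eq:three}
|b_i|\le8\theta\sqrt{D/p},\qquad|g(w)-g|\le8\theta D,\qquad\sum_{i\le a}\frac{|w|}{|w-\lambda_i|}\le4D.
\end{equation}

We have $zR_{ii}-1=(SR)_{ii}=\sum_lH_{li}(HR)_{li}$, and
\[
\sum_{l=1}^m\frac{\partial(HR)_{li}}{\partial H_{li}}=(m+\tr SR)R_{ii}+(SR^2)_{ii}=\tau R_{ii}+(SR^2)_{ii}.
\]
The entry $H_{li}$ has variance $\lambda_i$, so Gaussian integration by parts gives
\[
z\E R_{ii}-1=\lambda_i(\bar\tau\,\E R_{ii}+e_i),\qquad e_i=\E\left[(\tau-\bar\tau)R_{ii}+(SR^2)_{ii}\right].
\]
Solving for $\E R_{ii}$ and then summing over $i$, we obtain
\begin{equation}\label{eq:self}
z\E R_{ii}=\frac w{w-\lambda_i}+b_ize_i,\qquad\bar\tau=g(w)+\sum_ib_ize_i.
\end{equation}
For an index set $I$ let $B=\diag(b_i1_{i\in I})$. Then
\[
\sum_{i\in I}b_ize_i=\E[(\tau-\bar\tau)\tr(BzR)]+\E\tr(BzSR^2).
\]
The second term is at most $\|B\|q$ in modulus, since $zSR^2$ has nuclear norm $Q(z)$. The first is at most $C\|B\|(J+q)$, by Cauchy--Schwarz, Lemma~\ref{lem:var} (for $B$ and for the identity) and $t/|z|\le2/p$. By~\eqref{eq:three}, if $C_0$ is large then
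\begin{equation}\label{eq:err}
\Big|\sum_{i\in I}b_ize_i\Big|\le\frac{\theta(J+q)}{100}\qquad\text{for every }I.
\end{equation}

The second identity in~\eqref{eq:reim} gives $J\le\operatorname{Re}\sum_{i\le a}z\E R_{ii}+q$. By~\eqref{eq:three}--\eqref{eq:err} this is at most $4D+(J+q)/100+q$, so $J\le5D+2q$. Using~\eqref{eq:three}--\eqref{eq:err} again,
\[
|\bar\tau-g|\le8\theta D+\theta(5D+3q)/100.
\]
Since $g$ is real, the first identity in~\eqref{eq:reim} gives $\theta q\le2|\operatorname{Im}\bar\tau|\le2|\bar\tau-g|$. Substituting proves~\eqref{eq:boot}.

\emph{Step 2: deformation.} For $u\in(0,1]$, replace $\lambda_i$ by $\lambda_i/u$ if $i\le a$ and by $u\lambda_i$ if $i>a$. The hypotheses remain true with the same $t,a,p,D$, and $g,s,\bar\tau$ are continuous in $u$. As $u\to0$ we have $g\to p$, and almost surely $\mu_a\to\infty$ and $\mu_{a+1}\to0$. By bounded convergence, $\bar\tau\to p$. Thus $|\bar\tau-g|/(\theta g)$ tends to zero, and by~\eqref{eq:boot} it never lies in $(1/2,1]$. The conclusion of~\eqref{eq:boot} therefore holds for every $u$.

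\emph{Step 3: counting.} Let $\pi(u)=\Pr[\mu_a>s>\mu_{a+1}]$. For each $u$, almost surely no $\mu_l$ equals $s$. So $\pi$ is continuous, and it tends to $1$ as $u\to0$.

Suppose that $\pi(u)\ge1/2$. Apply Lemma~\ref{lem:enlarge} with $r=6\theta$ and $\mathcal A=\{x:x_a\ge\sqrt s\ge x_{a+1}\}$, omitting conditions on index $a$ if $a=0$. Since $pt\le2s$, with probability at least $0.99$,
\[
y_a\ge(1-3r)\sqrt s\qquad\text{and}\qquad y_{a+1}\le(1+3r)\sqrt s.
\]
Any $y_l$ with $|y_l-\sqrt s|\le3r\sqrt s$ contributes at least $cp$ to $Q(z)$. Since $q\le18D$, such a $y_l$ exists with probability at most $0.01$ when $C_0$ is large. Thus $\pi(u)\ge1/2$ implies $\pi(u)\ge0.98$. By continuity, $\pi(1)\ge0.98$.

\emph{Step 4: the value of $\tau$.} Take $u=1$. By Lemma~\ref{lem:var} and~\eqref{eq:boot}, $\Var\tau\le CD$. The Markov and Chebyshev inequalities show that, with probability at least $0.9$, both $Q(z)\le CD$ and $|\tau(z)-g|\le C\sqrt D$. For $\varphi\in[\theta,1]$,
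\[
\Big|\frac d{d\varphi}\tau(se^{\ii\varphi})\Big|\le Q(se^{\ii\varphi})\le Q(z).
\]
Hence $|\tau(se^{\ii\varphi})-g|\le C\sqrt D+C\varphi D\le C\varphi D$ for $\varphi\in[D^{-1/2},1]$.
\end{proof}

\subsubsection{Proof of Statement 1}

Put $D=D_j(\eps)$, $p=m-j$ and $\gamma=\eps/20$. Let $u_i=\log(\lambda_i/\lambda_j)$, and let $d_i$ be the $i$th term of $D$. The constants $C$ below do not depend on $C_1$, which is chosen last.

\emph{Step 1: opening a gap.} Let $I=\{i:|u_i|<2\gamma\}$. Each $i\in I$ has $d_i\ge1/(2\eps^2)$, so $|I|\le2\eps^2D$. Define $\lambda^+$ by raising $\lambda_i$ to $e^{2\gamma}\lambda_j$ for $i\in I$ with $i<j$. Define $\lambda^-$ by lowering $\lambda_i$ to $e^{-2\gamma}\lambda_j$ for $i\in I$ with $i>j$. Put $t_\pm=e^{\pm\gamma}\lambda_j$. Exactly $j-1$ entries of $\lambda^+$ exceed $t_+$, and exactly $j$ entries of $\lambda^-$ exceed $t_-$. Let $g_\pm$ be the value of $g(t_\pm)$ for the spectrum $\lambda^\pm$.

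For $i\in I$ we have $|\log(\lambda_i^\pm/t_\pm)|\ge\gamma$. So $K(t_\pm,\lambda_i^\pm)\le\gamma^{-2}$ and $\lambda_i^\pm/|t_\pm-\lambda_i^\pm|\le2/\gamma$. For $i\notin I$ we have $\lambda_i^\pm=\lambda_i$ and $|u_i|\ge2\gamma$. So
\begin{gather*}
K(t_\pm,\lambda_i)\le\frac1{4\sinh^2((|u_i|-\gamma)/2)}\le Cd_i,\\
\left|\frac{\lambda_i}{t_+-\lambda_i}-\frac{\lambda_i}{t_--\lambda_i}\right|=2\sinh(\gamma)\sqrt{K(t_+,\lambda_i)K(t_-,\lambda_i)}\le C\eps d_i.
\end{gather*}
Summing over $i$ gives
\[
\sum_iK(t_\pm,\lambda_i^\pm)\le CD,\qquad|g_+-g_-|\le C\eps D.
\]
For large $C_1$, Lemma~\ref{lem:gap} therefore applies to both spectra with $CD$ in place of $D$. Also $g_+\ge p/2$ and $g_-\ge e^{-\gamma}g_+$. By~\eqref{eq:Dkappa} we may take $\varphi=\eps$ in that lemma.

\emph{Step 2: an event of probability one half.} Use the same $G$ for all three spectra, so that $G\Lambda^-G^T\preceq G\Lambda G^T\preceq G\Lambda^+G^T$. Put $s=t_+g_+$ and $z=se^{\ii\eps}$. With probability at least $1/2$,
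\[
e^{-3\gamma}s\le t_-g_-<\mu_j^-\le\mu_j\le\mu_j^+<s\qquad\text{and}\qquad|\tau^+(z)-g_+|\le C\eps D.
\]
The matrix $G(\Lambda^+-\Lambda)G^T$ has rank at most $|I|$, so the counting functions of $\mu$ and $\mu^+$ differ by at most $|I|$. Integration by parts gives
\[
|\tau(z)-\tau^+(z)|\le|I|\int_0^\infty\frac{|z|\,dx}{|z-x|^2}\le\frac{\pi|I|}{\sin\eps}\le C\eps D.
\]
Write $T(x)=\sum_lz/(z-x_l^2)$. We have shown that $\Pr[y\in\mathcal A]\ge1/2$, where
\[
\mathcal A=\{x\in[0,\infty)^m:\ e^{-3\gamma}s\le x_j^2\le s,\ \ |T(x)-g_+|\le C\eps D\}.
\]
Taking imaginary parts and using~\eqref{eq:reim}, every $\alpha\in\mathcal A$ satisfies $\sum_lK(z,\alpha_l^2)\le CD$.

\emph{Step 3: raising the probability.} Apply Lemma~\ref{lem:enlarge} with $a=j$, $t=\lambda_j$ and $r=\gamma/10$. With probability at least $1-2e^{-c_1\eps^2p}$ it supplies $\alpha\in\mathcal A$ and $\beta$, with $\|y-\beta\|\le r\sqrt{2s}$. In coordinate $j$ this gives $e^{-2\gamma}\le y_j/\sqrt s\le e^{2\gamma}$.

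Rescale by setting $x=(\sqrt s/y_j)y$ and $b=(\sqrt s/y_j)\beta$. Then
\[
\tau(e^{\ii\eps}\mu_j)=T(x),\qquad e^{-\eps}\alpha_l^2\le b_l^2\le e^\eps\alpha_l^2,\qquad\|x-b\|\le\eps\sqrt s.
\]
We have $|b_l^2-\alpha_l^2|\le2\eps\min\{b_l^2,\alpha_l^2\}$. By~\eqref{eq:dist}, $|z-b_l^2|$ and $|z-\alpha_l^2|$ are then within a factor $5$ of each other. Hence
\[
\sum_lK(z,b_l^2)\le CD,\qquad|T(b)-T(\alpha)|\le C\eps\sum_lK(z,\alpha_l^2)\le C\eps D.
\]
Next, by~\eqref{eq:dist} and Cauchy--Schwarz,
\begin{align*}
|T(x)-T(b)|&\le\sum_l\frac{|z|\left(2b_l|x_l-b_l|+|x_l-b_l|^2\right)}{|z-x_l^2|\,|z-b_l^2|}\\
&\le\frac4\eps\|x-b\|\Big(\frac1s\sum_lK(z,b_l^2)\Big)^{1/2}+\frac{4\|x-b\|^2}{\eps^2s}\le C\sqrt D\le C\eps D.
\end{align*}
Thus $|\tau(e^{\ii\eps}\mu_j)-g_+|\le C\eps D$. Since $s=e^\gamma\lambda_jg_+$, for large $C_1$ we obtain
\[
\left|\log\frac{\widehat\sigma_j^2}{\lambda_j}\right|\le\left|\log\frac{\mu_j}s\right|+\gamma+\left|\log\frac{|\tau(e^{\ii\eps}\mu_j)|}{g_+}\right|\le5\gamma+\frac{C\eps D}p\le\frac\eps2.
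\]
This implies~\eqref{eq:goal}.\qed

\subsubsection{Proof of Statement 2}

By~\eqref{eq:Dkappa}, Statement~1 applies to every $j\le k$ once $C_2\ge5C_1$. The total failure probability is at most
\begin{equation}\label{eq:union}
\sum_{j=1}^k2e^{-c_1\eps^2(m-j)}\le C\min\{k,\eps^{-2}\}\,e^{-c_1\eps^2(m-k)},
\end{equation}
which is at most $\delta$ for large $C_2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Both statements are immediate if $m>N$, so assume $m\le N$. We may also assume that each $\Phi_i$ has $m$ orthonormal rows, since enlarging its row space only helps the decoder.

\subsubsection{Proof of Statement 1}

We prove this statement for all $\eps\le1/12$ and $\delta\le1/32$.

\emph{Reduction to testing.} Given a $k\times k$ matrix $\Gamma\succ0$, let the first $k$ columns of $X$ have independent $\mathcal N(0,\Gamma/N)$ rows, and let the other columns be zero. The singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$~\cite{DS}. So with probability at least $1-\delta$, the squared singular values of $X$ are within distance $\eps$ of $\Gamma$. If $\dist(\Gamma,\Lambda)\le18\eps$, the scheme therefore estimates the spectrum of $\Gamma$ to distance less than $3\eps$ with probability at least $1-2\delta$.

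We will choose a diagonal $\Gamma_0$, a random unit vector $\xi$ and a number $\eta=\eta(\xi)\in(0,1)$, and set
\[
\Gamma_\xi=\Gamma_0^{1/2}(I-\eta\xi\xi^T)\Gamma_0^{1/2}.
\]
In each case both matrices will be within $18\eps$ of $\Lambda$, and $\dist(\Gamma_0,\Gamma_\xi)=6\eps$. The scheme then gives a test between $\Gamma_0$ and $\Gamma_\xi$. Fix a seed for which its two error probabilities sum to at most $4\delta$. Let $\Xi$ be the second moment, under $\Gamma_0$, of the likelihood ratio of the measurements. Cauchy--Schwarz gives
\begin{equation}\label{eq:Xi}
\Xi\ge\frac{(1-4\delta)^2}{4\delta}\ge\frac1{8\delta}\ge4.
\end{equation}

Let $F_\xi$ be the $mk\times N$ matrix with blocks $\xi_i\Phi_i$. After rescaling each sensor, the measurements have law $\mathcal N(0,I)$ under $\Gamma_0$ and $\mathcal N(0,I-\eta F_\xi F_\xi^T)$ under $\Gamma_\xi$. A Gaussian integral shows that the densities of $\mathcal N(0,I-E)$ and $\mathcal N(0,I-E')$ relative to $\mathcal N(0,I)$, for $0\preceq E,E'\prec I$, have inner product $\det(I-EE')^{-1/2}$. Hence, with $(\xi',\eta')$ an independent copy of $(\xi,\eta)$,
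\[
\Xi=\E\det(I-\eta\eta'M^2)^{-1/2},\qquad M=F_\xi^TF_{\xi'}=\sum_i\xi_i\xi_i'P_i,
\]
where $P_i=\Phi_i^T\Phi_i$ is a projection of rank $m$. With $\rho=\sum_i|\xi_i\xi_i'|\le1$, we have $\|M\|\le\rho$ and $\|M\|_F^2\le m\rho^2$.

Suppose that $\xi$ is uniform on the unit sphere of $d$ of the coordinates. Given $\xi'$, we have $\|M\|_F^2=\xi^TA\xi$, where $A_{il}=\xi_i'\xi_l'\tr(P_iP_l)$ is positive semidefinite with trace $m$. By Jensen's inequality, replacing $\xi$ by a $\mathcal N(0,I_d/d)$ vector can only increase the exponential moment. Thus
\begin{equation}\label{eq:mgf}
\E e^{b\|M\|_F^2}\le\E\det(I-2bA/d)^{-1/2}\le\sqrt2\qquad\text{if }0\le bm\le d/4.
\end{equation}

\emph{The terms in $\eps^{-2}$.} Obtain $\Gamma_0$ by rounding each $\log\lambda_i$ down to a multiple of $12\eps$, and take $\eta=1-e^{-6\eps}\le6\eps\le1/2$. If $\xi$ is supported on a group of equal diagonal entries, then $\Gamma_\xi$ lowers one eigenvalue of that group by the factor $e^{-6\eps}$ without passing the next group. The required distances therefore hold, and $\Xi\le\E\exp(36\eps^2\|M\|_F^2)$.

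The largest group has size $d\ge\kappa_\eps/2$. Take $\xi$ uniform on its sphere. Then~\eqref{eq:Xi} and~\eqref{eq:mgf} force $36\eps^2m>d/4$, so $m\ge c\kappa_\eps\eps^{-2}$.

Next take $\xi$ uniform among the $k$ coordinate vectors. Now $M=0$ unless $\xi=\xi'$, so $\Xi\le1+e^{36\eps^2m}/k$. By~\eqref{eq:Xi}, $e^{36\eps^2m}\ge k/(16\delta)$. Hence $m\ge c\eps^{-2}\log(k/\delta)$, and in particular $m\ge1$.

\emph{The rank term.} Take $\Gamma_0=\Lambda$ and $\xi$ uniform on the sphere of $\real^k$. Since $\det\Gamma_\xi\to0$ as $\eta\to1$, there is a smallest $\eta(\xi)<1$ with $\dist(\Gamma_0,\Gamma_\xi)=6\eps$. Then $\Xi\le\E\det(I-M^2)^{-1/2}$. Suppose for a contradiction that $m\le k/256$.

Where $1-\rho^2\ge2^{-7}$, the integrand is at most $e^{64\|M\|_F^2}$. By~\eqref{eq:mgf}, this part contributes at most $\sqrt2$.

Elsewhere we use $\det(I-M^2)^{-1/2}\le(1-\rho^2)^{-m/2}$, which follows from the two bounds on $M$ and the convexity of $-\log(1-x)$. The variable $1-\langle\xi,\xi'\rangle^2$ has law $\mathrm{Beta}(\frac{k-1}2,\frac12)$, so it is at most $x$ with probability at most $x^{(k-1)/2}$. A union bound over $2^{k-1}$ sign patterns gives
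\[
\Pr[1-\rho^2\le x]\le(4x)^{(k-1)/2}\le(4x)^m\qquad(x\le1/4).
\]
Summing over dyadic ranges, this part contributes at most $\sum_{l\ge7}2^{(l+1)m/2}\,2^{(2-l)m}<2$. So $\Xi<4$, contradicting~\eqref{eq:Xi}. Hence $m>k/256$. Averaging the three lower bounds proves the statement.\qed

\subsubsection{Proof of Statement 2}

We show that each very large singular value uses up one measurement at every sensor.

Let $k'=\max\{\kappa,\min\{k,\lceil1/\eps\rceil\}\}$ and $h=k-k'$. Let $\lambda'$ consist of $\kappa$ ones followed by $4^{-1},\dots,4^{-(k'-\kappa)}$. Let $\mathcal B$ be the compact class $\mathcal B_{2\eps}(\lambda')$ of $(N-h)\times k'$ matrices. From the given scheme we build one that is $(2\eps,3\delta)$-accurate on $\mathcal B$ with $\max\{m-h,0\}$ measurements.

Add to the seed a Haar orthogonal matrix $[U_1,U_2]$, where $U_1$ is $N\times h$. Let $Z$ be an $h\times k'$ standard Gaussian matrix, let $\omega,L$ be large, and let $\Delta=\diag(L^h,\dots,L)$. For $A\in\mathcal B$ with columns $a_i$, consider
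\[
X=[U_1\Delta,\ U_2A+\omega U_1Z]=[U_1,U_2]\begin{pmatrix}\Delta&0\\0&A\end{pmatrix}\begin{pmatrix}I&\omega\Delta^{-1}Z\\0&I\end{pmatrix},
\]
padded with zero columns. For fixed $\omega$, the last factor tends to the identity as $L\to\infty$. So for large $L$, with probability at least $1-\delta$, the squared singular values of $X$ are within distance $\eps/2$ of the list $L^{2h},\dots,L^2,\sigma_1(A)^2,\dots,\sigma_{k'}(A)^2$. For small $\eps_0$, such an $X$ has cluster size at most $\kappa$. With probability at least $1-2\delta$, the last $k'$ outputs of the given scheme on $X$ therefore satisfy~\eqref{eq:goal} for $A$, with $2\eps$ in place of $\eps$.

It remains to simulate the measurements of $X$. Those of the first $h$ sensors do not depend on $A$. Sensor $h+i$ reports
\[
\Phi_{h+i}U_2a_i+\omega\,\Phi_{h+i}U_1z_i,
\]
where $z_i$ is the $i$th column of $Z$. The range $\mathcal R_i$ of $\Phi_{h+i}U_1$ has dimension $\min\{m,h\}$ almost surely. In the new scheme, sensor $i$ reports only the projection of $\Phi_{h+i}U_2a_i$ onto $\mathcal R_i^\perp$, which takes $\max\{m-h,0\}$ measurements. The decoder adds its own sample of $\omega\Phi_{h+i}U_1z_i$ and runs the given decoder.

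Given the original seed and $U_1,U_2$, the true and simulated reports are Gaussian, independent across sensors, and have the same covariance. Their means differ by a vector in $\mathcal R_i$ of norm at most $\|a_i\|$, and the noise is nondegenerate on $\mathcal R_i$ with scale $\omega$. So their total variation distance tends to zero as $\omega\to\infty$, uniformly in $A\in\mathcal B$ and in $L$. By bounded convergence, we can choose $\omega$ so that its average is at most $\delta$. We then choose $L$. The new scheme is $(2\eps,3\delta)$-accurate on $\mathcal B$.

Statement~1 applies to it if $C_3$ is large enough, and gives $m-h\ge c\eps^{-2}(\kappa+\log(k'/\delta))$. For small $\eps_0$, the quantity $k'\le3\kappa/\eps$ is at most half of the right side. Since $m-k=(m-h)-k'$ and $k'\ge\min\{k,1/\eps\}$, the statement follows.\qed

\section{Application to Matrices of Arbitrary Rank}\label{sec:app}

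The guarantee of~\cite{GPW} depends on the exact rank, which for measured data is usually $n$. Statement~1 of Theorem~\ref{thm:upper} involves the rank only through $D_j(\eps)$. It therefore gives the leading singular values even when the sketch has far fewer rows than the rank.

\begin{corollary}\label{cor:full}
Let $X$ have any rank $k$, let $k_0\le k$, and put $\ell=\log(2\min\{k_0,1/\eps\}/\delta)$. In each of the following cases, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies~\eqref{eq:goal} for all $j\le k_0$.
\begin{enumerate}
\item (Geometric decay) $\sigma_{i+1}\le\sigma_i/(1+\eps)$ for all $i$, and $m\ge k_0+C\ell\eps^{-2}$.
\item (Power law) $\sigma_i=\sigma_1i^{-b}$ with $b>1/2$, and $m\ge C\left(k_0/\eps+k_0/(2b-1)+\ell\eps^{-2}\right)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\kappa_\eps\le2$, so $D_j(\eps)\le10\eps^{-2}$ by~\eqref{eq:Dkappa}. In the second, $|u_i|\ge|i-j|/(2j)$ for $i\le2j$, so these indices contribute at most $\eps^{-2}+2\pi j/\eps$ to $D_j(\eps)$. Each $i>2j$ contributes at most $4(j/i)^{2b}$, for a total of at most $4j/(2b-1)$. Apply Statement~1 of Theorem~\ref{thm:upper}, and sum over $j\le k_0$ as in~\eqref{eq:union}.
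\end{proof}

For both families, a bound based on embedding the leading singular subspace needs order $k_0/\eps^2$ rows.

\section{Conclusion}

To estimate all singular values of a rank-$k$ matrix to relative error $\eps$, each sensor needs $k$ measurements, plus an oversampling set by the largest cluster of singular values and the failure probability. One shared Gaussian matrix and a closed-form correction attain the optimal oversampling up to a constant, even against schemes that give each sensor its own matrix. We have not optimized the constants. It remains open whether sign or sparse sketches achieve the same oversampling, since our concentration lemmas use the Wishart density.

\end{document}
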